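# A short derivation of the exact geometric dual for first-derivative-based univariate cubic $L_1$ splines

Claude

*Autonomous unpublished manuscript*

**Abstract** The geometric dual that Zhao, Fang and Lavery proposed for first-derivative-based cubic $L_1$ splines rests on their formula for the conjugate of the $L_1$ norm of a quadratic polynomial. We compute this conjugate from one elementary identity, without classifying the roots of the polynomial. The published formula turns out to need a correction: its inequalities are necessary but not sufficient, and they become exact when a quartic term is added to two of them. With the corrected constraints, the dual is a convex program with a linear objective function and polynomial constraints of degree at most three. There is no duality gap, and a linear system recovers all optimal splines from any dual solution.

**Keywords** Conjugate function · Convex program · Cubic $L_1$ spline · Markov moment problem · Second-order cone

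## 1 Introduction

Consider knots $x_0<x_1<\dots<x_n$, where $n\ge1$, and real values $z_0,\dots,z_n$. A cubic $L_1$ spline is a $C^1$ piecewise cubic interpolant of these data that minimizes an $L_1$ functional, the aim being to avoid the oscillations of classical splines. Lavery studied a functional based on the second derivative [7], for which Cheng, Fang and Lavery found a geometric dual [2]. He later used the $L_1$ distance between the first derivative and the slopes of the data [8].

Zhao, Fang and Lavery [11] developed the duality theory of this first-derivative model. Their main result, Theorem 3.2, describes the conjugate of the cost of one subinterval, and their dual program and dual-to-primal conversion follow from it. The derivation expresses the cost by a formula with nine branches and solves a maximization problem on each of eleven regions. For six of the regions the outcome is listed without proof.

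That theorem is false as printed, because the effective domain it describes is too large. We prove the corrected statement, for every knot spacing and every slope, in Theorem 3.1. We also prove the inclusion that is true in the printed statement, disprove the other, and recover the dual program and the conversion.

The correct domain is known in other settings. It consists of the first three moments of the functions bounded by one on an interval, so its description is a case of the Markov moment problem [1,3,6]. It is also the reach set of the triple integrator. The closest work we know is that of Haddad and Halder [4,5]. They compute the support function of the reach set, parametrize the boundary by switching points, and eliminate the parameters. The two quartic surfaces that bound our domain are theirs [4, Eq. (30)], and we claim no novelty for them. Comparing a moment sequence with that of an interval is also a classical idea, familiar from Markov's problem [6] and the bathtub principle [9, Theorem 1.14].

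Our contribution is the short proof and the correction of the spline dual. The proof uses an identity that is checked on three monomials, together with a short algebraic calculation. It does not identify the domain with a set of moments, and it needs no compactness argument, separation theorem, boundary parametrization or elimination. It gives the defining inequalities directly, with necessity and sufficiency read from the same identity. Unlike the general theories just cited, it treats only polynomials of degree at most two, which is what cubic splines require.

Section 2 sets up the model. Section 3 computes the conjugate and then compares it with the formula in [11]. Section 4 treats the dual program and the recovery of the spline, and Sect. 5 contains closing comments.

## 2 Optimization model

We use the model and notation of [11]. Put $h_i=x_{i+1}-x_i$ and $\Delta z_i=(z_{i+1}-z_i)/h_i$. On $[x_i,x_{i+1}]$, with $t=x-x_i$, write the spline as
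$$
p_i+q_it+\frac{u_i}{2}t^2+\frac{v_i}{6}t^3 .
$$
The cost of this subinterval is
$$
f_i(q_i,u_i,v_i)=\int_0^{h_i}\Big|q_i-\Delta z_i+u_it+\frac{v_i}{2}t^2\Big|\,dt .
$$
Collect the coefficients in $\mathcal X=(p_0,q_0,u_0,v_0,\dots,p_{n-1},q_{n-1},u_{n-1},v_{n-1},p_n)\in\mathbb R^{4n+1}$. Let $A\mathcal X=0$ denote the continuity conditions
$$
\begin{aligned}
p_i+h_iq_i+\frac{h_i^2}{2}u_i+\frac{h_i^3}{6}v_i-p_{i+1}&=0, && i=0,\dots,n-1,\\
q_i+h_iu_i+\frac{h_i^2}{2}v_i-q_{i+1}&=0, && i=0,\dots,n-2 .
\end{aligned}\tag{1}
$$
Let $\delta(\cdot\,|\,D)$ equal $0$ on $D$ and $+\infty$ elsewhere. The spline problem is
$$
\min\ \mathcal F(\mathcal X):=\sum_{i=0}^{n}\delta(p_i\,|\,\{z_i\})+\sum_{i=0}^{n-1}f_i(q_i,u_i,v_i)
\quad\text{subject to}\quad A\mathcal X=0. \tag{2}
$$
Each $f_i$ is a translate of a norm, so $\mathcal F$ is closed, proper and convex.

## 3 Computation of the conjugate function

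The conjugate of a function $\psi$ is $\psi^*(y)=\sup_x(x^Ty-\psi(x))$. In a dual vector $\mathcal W\in\mathbb R^{4n+1}$, let $w_0^{(i)}$ be paired with $p_i$, and let $w^{(i)}=(w_1^{(i)},w_2^{(i)},w_3^{(i)})$ be paired with $(q_i,u_i,v_i)$. Since $\mathcal F$ is separable,
$$
\mathcal F^*(\mathcal W)=\sum_{i=0}^n z_iw_0^{(i)}+\sum_{i=0}^{n-1}f_i^*(w^{(i)}). \tag{3}
$$
We therefore fix one subinterval and drop the index $i$.

Throughout, $P$ is a real polynomial of degree at most two, $P''$ is its constant second derivative, and $P_+=\max\{P,0\}$. For $w\in\mathbb R^3$ define
$$
L_w(P)=w_1P(0)+w_2P'(0)+w_3P'',\qquad G_w(P)=\int_0^h|P|-L_w(P).
$$
Substituting $P(t)=q-\Delta z+ut+vt^2/2$ gives $f^*(w)=\Delta z\,w_1-\inf_PG_w(P)$. As $G_w$ is positively homogeneous, this infimum is $0$ or $-\infty$. Hence
$$
f^*(w)=\Delta z\,w_1+\delta(w\,|\,\Omega),\qquad \Omega:=\{w: G_w(P)\ge0\text{ for all }P\}. \tag{4}
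$$
The set $\Omega$ is convex, and $\Omega=-\Omega$ because $G_{-w}(-P)=G_w(P)$.

For $|w_1|<h$, let $I(w)\subset\mathbb R$ be the closed interval whose length and center are
$$
\ell=\frac{h+w_1}{2},\qquad c=\frac{h^2/2+w_2}{h+w_1},
$$
and put
$$
\sigma(w)=w_3+\frac{h^3}{6}-\ell c^2-\frac{\ell^3}{12}.
$$

**Lemma 3.1** *If $|w_1|<h$, then for every $P$,*
$$
G_w(P)=2\Big(\int_0^hP_+-\int_{I(w)}P\Big)-\sigma(w)P''. \tag{5}
$$

*Proof* The integrals of $1,t,t^2$ over $I(w)$ are $\ell$, $\ell c$ and $\ell c^2+\ell^3/12$. Thus
$$
L_w(P)=2\int_{I(w)}P-\int_0^hP+\sigma(w)P''
$$
holds for $P=1,\ t,\ t^2/2$, and by linearity for all $P$. Now use $|P|+P=2P_+$. □

**Lemma 3.2** *If $|w_1|<h$ and $\sigma(w)+\sigma(-w)\ge0$, then $I(w)\subseteq[0,h]$.*

*Proof* Let $\ell'$ and $c'$ be the length and center of $I(-w)$. Then $\ell+\ell'=h$ and $\ell c+\ell'c'=h^2/2$. Writing $c=h/2+e$, we get $c'=h/2-\ell e/\ell'$. Hence $\ell c^2+\ell'c'^2=h^3/4+h\ell e^2/\ell'$. Also $\ell^3+\ell'^3=h^3-3h\ell\ell'$, so
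$$
\sigma(w)+\sigma(-w)=\frac{h^3}{3}-(\ell c^2+\ell'c'^2)-\frac{\ell^3+\ell'^3}{12}
=\frac{h\ell}{\ell'}\Big(\frac{\ell'^2}{4}-e^2\Big).
$$
Therefore $|c-h/2|\le(h-\ell)/2$, which is the asserted inclusion. □

We can now state the corrected form of [11, Theorem 3.2].

**Theorem 3.1** *Let $h>0$ and $\Delta z\in\mathbb R$. The conjugate $f^*$ equals $\Delta z\,w_1$ on its effective domain $\Omega$. This domain consists of the two points $\pm w^\circ$, where $w^\circ=(h,h^2/2,h^3/6)$, and of all $w$ with $|w_1|<h$ and*
$$
-\frac{h^3}{6}+\frac{(h^2/2+w_2)^2}{2(h+w_1)}+\frac{(h+w_1)^3}{96}
\ \le\ w_3\ \le\
\frac{h^3}{6}-\frac{(h^2/2-w_2)^2}{2(h-w_1)}-\frac{(h-w_1)^3}{96}. \tag{6}
$$

*Proof* By (4), only $\Omega$ has to be determined. First let $|w_1|<h$. Then (6) says that $\sigma(w)\ge0$ and $\sigma(-w)\ge0$.

Suppose $w\in\Omega$, and take $P(t)=\ell^2/4-(t-c)^2$. This polynomial is nonnegative exactly on $I(w)$, so $\int_0^hP_+\le\int_{I(w)}P$. By (5), $0\le G_w(P)\le2\sigma(w)$. The same argument applies to $-w\in\Omega$.

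Conversely, suppose $\sigma(\pm w)\ge0$, and let $P$ be arbitrary. Replacing $(w,P)$ by $(-w,-P)$ if necessary, assume $P''\le0$. Then $-\sigma(w)P''\ge0$, and Lemma 3.2 gives $\int_{I(w)}P\le\int_0^hP_+$. By (5), $G_w(P)\ge0$.

It remains to treat $|w_1|\ge h$, and by symmetry we may take $w_1\ge h$. We have $w^\circ\in\Omega$, since $L_{w^\circ}(P)=\int_0^hP$. If $w\in\Omega$ and $w_1\ge h$, then for any $P$ choose a constant $T\ge0$ with $T+P\ge0$ on $[0,h]$. We obtain
$$
0\le G_w(T+P)\le\int_0^hP-L_w(P).
$$
Applying this to $P$ and $-P$ gives $L_w=L_{w^\circ}$, that is, $w=w^\circ$. □

This completes the computation of the conjugate. To compare it with [11], introduce the following affine functions of $w$:
$$
m_0=\frac{h+w_1}{2},\qquad m_1=\frac{h^2/2+w_2}{2},\qquad m_2=\frac{h^3}{6}+w_3,
$$
$$
\bar m_1=hm_0-m_1,\qquad \bar m_2=h^2m_0-2hm_1+m_2 .
$$
The domain asserted in [11, Theorem 3.2] is the set $\widetilde\Omega$ of all $w$ such that both $w$ and $-w$ satisfy
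$$
\begin{gathered}
\bar m_1\ge0,\qquad \bar m_2\ge0,\qquad m_1^2\le m_0m_2,\\
m_0^2\le2m_1,\qquad (2m_1)^{3/2}\le3m_2,\qquad (2\bar m_1)^{3/2}\le3\bar m_2 .
\end{gathered}\tag{7}
$$
In order, these are inequalities (38), (39), (40)–(41), (42), (43) and (44) of [11], where the quantity $\rho^*$ is our $2\bar m_1$.

**Proposition 3.1** *For every $h>0$:*

(a) *$\Omega\subseteq\widetilde\Omega$.*

(b) *The point $(0,0,h^3/24)$ lies in $\widetilde\Omega$ but not in $\Omega$.*

(c) *If the third inequality of (7) is replaced by*
$$
m_1^2+\frac{m_0^4}{12}\le m_0m_2, \tag{8}
$$
*the resulting system for $\pm w$ describes $\Omega$ exactly. This amounts to adding $(h-w_1)^4/48$ and $(h+w_1)^4/48$ to the left-hand sides of (40) and (41) of [11], respectively.*

*Proof* (a) For $w\in\Omega$, the linear functional $M(P)=\frac12\big(\int_0^hP+L_w(P)\big)$ satisfies $M(P)\le\int_0^hP_+$. Applying this to $-P$ shows that $M(P)\ge0$ whenever $P\ge0$ on $[0,h]$. The values of $M$ at $1,\ t,\ t^2,\ h-t,\ (h-t)^2$ are $m_0,m_1,m_2,\bar m_1,\bar m_2$, so these numbers are nonnegative. Since $M((t-r)^2)\ge0$ for all real $r$, we have $m_1^2\le m_0m_2$.

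For $r\ge0$, the polynomials $r-t$ and $t(r-t)$ give
$$
rm_0-m_1\le\frac{r^2}{2},\qquad rm_1-m_2\le\frac{r^3}{6}.
$$
The choices $r=m_0$ and $r=\sqrt{2m_1}$, respectively, yield the fourth and fifth inequalities. The sixth follows in the same way with $h-t$ in place of $t$. All of this applies equally to $-w$.

(b) For $w=\pm(0,0,h^3/24)$ we have $m_0=h/2$, $m_1=\bar m_1=h^2/4$ and $m_2=\bar m_2\ge h^3/8$. As $2^{-3/2}<3/8$, system (7) holds. However, $w=(0,0,h^3/24)$ and $P(t)=(t-h/4)(t-3h/4)$ give
$$
G_w(P)=\frac{h^3}{16}-\frac{h^3}{12}<0 .
$$

(c) For $|w_1|<h$, inequality (8) is $\sigma(w)\ge0$, so the claim follows from Theorem 3.1 and (a). The points $\pm w^\circ$ satisfy (7) by (a), and they satisfy (8) with equality. Finally, suppose $w_1\ge h$. The fourth and fifth inequalities for $w$ give $w_2\ge h^2/2$ and $w_3\ge h^3/6$, and those for $-w$ give the reverse bounds. The fourth inequality for $w$ then forces $w_1=h$, so $w=w^\circ$. The case $w_1\le-h$ is symmetric. □

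*Remark 3.1* The polynomial in the proof of (b) has both roots in $(0,h)$. It belongs to the region called $\Gamma_4$ in [11], one of those whose contribution is listed there without proof.

*Remark 3.2* The two quartic inequalities (8) for $\pm w$ do not describe $\Omega$ by themselves. They hold on the whole ray $w^\circ+(0,0,r)$, $r\ge0$. Passing from the boundary equations to an exact system of constraints therefore needs an additional argument, which the proof of Theorem 3.1 avoids.

## 4 Dual program and recovery of the spline

As in [11], we use Fenchel's duality theorem for subspaces.

**Theorem 4.1** [10, Corollary 31.4.2 and Theorem 23.5] *Let $\psi$ be a closed proper convex function on $\mathbb R^m$, and let $K$ be a subspace. Suppose that the relative interior of $\operatorname{dom}\psi$ meets $K$ and that the relative interior of $\operatorname{dom}\psi^*$ meets $K^\perp$. Then*
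$$
\min_K\psi=-\min_{K^\perp}\psi^*,
$$
*and both minima are attained. Points $x\in K$ and $y\in K^\perp$ are both optimal if and only if $x\in\partial\psi^*(y)$.*

One auxiliary variable for each sign turns Theorem 3.1 into a polynomial system that also covers $\pm w^\circ$.

**Lemma 4.1** *A vector $w$ lies in $\Omega$ if and only if, for each of $w$ and $-w$, there is a real number $s$ with*
$$
m_0\ge0,\qquad s\ge0,\qquad m_1^2\le m_0s,\qquad s+\frac{m_0^3}{12}\le m_2. \tag{9}
$$

*Proof* The two conditions $m_0\ge0$ mean $|w_1|\le h$. If $|w_1|<h$, the least $s$ allowed by the first three inequalities is $m_1^2/m_0=\ell c^2$, so the two systems reduce to (6). If $w_1=h$, the system for $-w$ reduces to $w_2=h^2/2$ and $w_3\le h^3/6$. The system for $w$ then reduces to $w_3\ge h^3/6$. The case $w_1=-h$ is symmetric. □

The first three inequalities in (9) say that $\begin{pmatrix}m_0&m_1\\ m_1&s\end{pmatrix}$ is positive semidefinite. The last is a cubic inequality that is convex for $m_0\ge0$. Thus (9) defines a convex set in the variables $(w,s)$.

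Let $\mathcal R(A^T)$ be the range of $A^T$. By (3) and (4), the geometric dual of (2) is the convex program
$$
\begin{aligned}
\min\quad&\sum_{i=0}^nz_iw_0^{(i)}+\sum_{i=0}^{n-1}\Delta z_iw_1^{(i)}\\
\text{subject to}\quad&\mathcal W\in\mathcal R(A^T),\\
&(\pm w^{(i)},s_i^\pm)\text{ satisfies (9) with }h=h_i,\qquad i=0,\dots,n-1 .
\end{aligned}\tag{10}
$$

For the conversion we need, for $|w_1|<h$, the vector
$$
g(w):=-\nabla\sigma(w)=\Big(\frac{\ell^2}{8}-\frac{c^2}{2},\ c,\ -1\Big).
$$
We write $\Omega_i,\sigma_i,g_i$ when $h=h_i$.

**Theorem 4.2** *For arbitrary strictly increasing knots and real data, problems (2) and (10) have optimal solutions, and their optimal values add up to zero.*

*Fix any optimal $\mathcal W$ for (10). A vector $\mathcal X$ solves (2) if and only if $A\mathcal X=0$, $p_i=z_i$ for all $i$, and each $y_i=(q_i-\Delta z_i,u_i,v_i)$ satisfies the following condition.*

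(a) *If $|w_1^{(i)}|=h_i$, then $y_i=0$.*

(b) *If $|w_1^{(i)}|<h_i$, then there are $\alpha_i,\beta_i\ge0$ with*
$$
y_i=\alpha_i\,g_i(w^{(i)})-\beta_i\,g_i(-w^{(i)}),\qquad
\alpha_i\,\sigma_i(w^{(i)})=\beta_i\,\sigma_i(-w^{(i)})=0 .
$$

*Proof* Take $\psi=\mathcal F$ and $K=\ker A$ in Theorem 4.1. The domain of $\mathcal F$ is affine, and it meets $K$ at the piecewise cubic Hermite interpolant with zero slopes at the knots. Since $\sigma_i(0)=h_i^3/32>0$, the origin is interior to every $\Omega_i$, and hence to $\operatorname{dom}\mathcal F^*$. This proves the first assertion.

Moreover, $\mathcal X$ is optimal exactly when $A\mathcal X=0$ and $\mathcal X\in\partial\mathcal F^*(\mathcal W)$. By (3) and (4), the latter condition means that $p_i=z_i$ and that $y_i$ lies in the normal cone of $\Omega_i$ at $w^{(i)}$, for all $i$.

In case (a), $w^{(i)}=\pm(h_i,h_i^2/2,h_i^3/6)$. The first equation of (1) and the interpolation conditions give $y_i^Tw^{(i)}=0$. Normality then says that $y_i^Tw\le0$ for all $w\in\Omega_i$. Since the origin is interior to $\Omega_i$, this holds exactly when $y_i=0$.

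In case (b), $w^{(i)}$ lies in the open slab $|w_1|<h_i$, where $\Omega_i$ is defined by $-\sigma_i(w)\le0$ and $-\sigma_i(-w)\le0$. Both functions are differentiable and convex on the slab, because $-\sigma=m_1^2/m_0+m_0^3/12-m_2$ with $m_0>0$. Both are negative at the origin, so Slater's condition holds. By the Karush–Kuhn–Tucker theorem [10, Theorems 28.2 and 28.3], the normal cone is generated by the gradients of the active constraints. The two gradients are $g_i(w^{(i)})$ and $-g_i(-w^{(i)})$. □

Once $\mathcal W$ is known, the conditions in Theorem 4.2 are linear in $\mathcal X$ and in at most $2n$ multipliers. Selecting an optimal spline with the least $\|\mathcal X\|_1$, as proposed in [11], is therefore a sparse linear program.

*Remark 4.1* The correction changes the optimal value even for simple data. Take knots $0,1,2,3$ and values $0,1,1,2$. Consider the interpolant that is linear on the outer subintervals and has derivative $6t^2-6t+1$ on the middle one. It is feasible for (2), and its cost is $2\sqrt3/9<1/2$. Hence the value of (10) is greater than $-1/2$.

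Now form $\mathcal W$ by combining the first three rows of (1) with weights $\frac14,-\frac12,\frac14$ and the other two with weights $-\frac14,\frac14$. This gives
$$
(w_0^{(0)},\dots,w_0^{(3)})=\big(\tfrac14,-\tfrac34,\tfrac34,-\tfrac14\big),
$$
$$
w^{(0)}=\big(0,-\tfrac18,-\tfrac1{12}\big),\qquad w^{(1)}=\big(0,0,\tfrac1{24}\big),\qquad w^{(2)}=\big(0,\tfrac18,\tfrac1{24}\big).
$$
For $i=0,2$ we have $\sigma(w^{(i)})=1/384$ and $\sigma(-w^{(i)})=17/384$. By Theorem 3.1 and Proposition 3.1, all three vectors lie in $\widetilde\Omega$. The dual objective at $\mathcal W$ equals $-1/2$. Thus the program built from $\widetilde\Omega$ violates even weak duality.

*Remark 4.2* System (9) is solvable in $s$ exactly when $m_0,m_2\ge0$ and (8) holds. This is in turn equivalent to the existence of $r$ with
$$
m_0^2\le r,\qquad m_0,m_2\ge0,\qquad m_1^2+\frac{r^2}{12}\le m_0m_2 .
$$
These conditions form two rotated second-order cone constraints. Consequently, (10) can be written as a second-order cone program with $4n$ cones.

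## 5 Concluding remarks

The conjugate needed for first-derivative-based cubic $L_1$ splines follows from identity (5). One test polynomial shows that each inequality in (6) is necessary. Adding the two inequalities places the comparison interval inside $[0,h]$, and this makes them sufficient. The formula printed in [11] omits two quartic terms. Once they are restored, the structural conclusions of that paper hold: the dual is a convex program with a linear objective and constraints of degree at most three, and the spline is recovered by linear programming.
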